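# Knowledge-wh, False Belief and the Length of Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang axiomatized four accounts of knowledge-wh over constant-domain S4.2-models: mention-some true belief and mention-some knowledge, each with or without false belief sensitivity (FS). We compare proofs in these calculi with proofs in full first-order modal logic. We construct sentences $\phi_n$ of size $O(n)$ whose first-order modal proofs have $O(n)$ lines and $2^{O(n)}$ symbols. In all four calculi, the number of lines and of variables needed to prove $\phi_n$ grows as a tower of twos of height linear in $n$. For identity-free sentences, a tower of height linear in the formula depth of the given proof always suffices.

The same sentences separate the accounts. A conservative extension that lets us assume one false belief restores proofs of $\phi_n$ with $O(n)$ lines exactly for the two FS accounts. A stronger conservative extension simulates identity-free first-order modal proofs with linear overhead in lines for three accounts. For the fourth, plain mention-some knowledge, the tower remains.

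## 1 Introduction

To know where to buy a newspaper is, on a familiar analysis, to know of some place that it sells newspapers. One may weaken this by asking only for a true belief. One may also strengthen it by forbidding false beliefs on the matter. Following Wang [15], Yang [16] packs each of the four resulting accounts into a *bundled operator* and gives a complete calculus for it.

Completeness means that a detour through unrestricted quantifiers is never needed to prove a fact about knowledge-wh. It leaves open how much longer the proof becomes without the detour. The following scenario suggests that it may become much longer.

**Example 1.1.** Alice lives on a very long street of shops. She believes that "better than" is transitive and irreflexive, and that for each shop a search along the street would find a better one. Since the street is finite, her beliefs are inconsistent. Yet for any handful of shops she can imagine a ranking that fits them.

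The natural refutation picks one world compatible with Alice's beliefs and argues by induction inside it. The induction formula quantifies over shops within that world, which the bundled operators cannot do there. We turn this into three results.

1. All four calculi are non-elementarily slower than first-order modal logic (Theorem 5.1).
2. A tower of exponentials is the right order of growth for this gap (Theorem 5.2).
3. Auxiliary assumptions about false belief can remove the gap, and they divide the four accounts into three classes (Theorems 5.3 and 5.4).

Earlier work on bundled operators concerns expressivity, axiomatization and decidability [4, 10, 12, 15, 16]. We know of no earlier bounds on proof length for their calculi. For propositional modal logics, exponential lower bounds and speed-ups are due to Hrubeš [7] and Jeřábek [8]. The non-elementary gap of Hella and Vilander [6] concerns the size of formulas rather than proofs.

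Several ingredients are borrowed. Our short proofs use Solovay's shortening of cuts (see [13]), in a form close to the examples for cut elimination of Orevkov [11] and Statman [14]. Example 1.1 is the ordering principle, whose resolution width was bounded by Bonet and Galesi [2]. Our families of partial structures are strategies in the existential pebble game [9], which Atserias and Dalmau [1] related to width. Embedding first-order logic in the mention-some language goes back to [15], and discharging a hypothesis about a fresh letter goes back to Gabbay [5].

## 2 Languages and semantics

A *model* is a first-order Kripke model with constant domain whose relation is reflexive, transitive and *strongly convergent*: for each world $w$, some world is accessible from all successors of $w$. The bundled language is
$$\phi::=P(\bar x)\mid\neg\phi\mid\phi\wedge\phi\mid K\phi\mid W^x\phi ,$$
where $W^x$ binds $x$. Put $\hat K=\neg K\neg$, $B=\hat KK$ and $\hat B=\neg B\neg$. Writing $\theta[y/x]$ presupposes that $y$ is free for $x$ in $\theta$.

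Let $\delta(\theta)$ be $B\theta\to\theta$. The four accounts are as follows.

| account | $\alpha(\theta)$ | meaning of $W^x\theta$ |
|---|---|---|
| $\mathsf{tB}^{MS}$ | $B\theta\wedge\theta$ | $\exists x\,\alpha(\theta)$ |
| $\mathsf{tB}^{MS}_{FS}$ | $B\theta\wedge\theta$ | $\exists x\,\alpha(\theta)\wedge\forall x\,\delta(\theta)$ |
| $\mathsf K^{MS}$ | $K\theta$ | $\exists x\,\alpha(\theta)$ |
| $\mathsf K^{MS}_{FS}$ | $K\theta$ | $\exists x\,\alpha(\theta)\wedge\forall x\,\delta(\theta)$ |

Given an account, $\phi^\circ$ is the first-order modal formula obtained by unfolding every $W^x$ in $\phi$. We treat $\exists$ as $\neg\forall\neg$.

## 3 The logics

A *context* has the form
$$C[\cdot]=\psi_0\to K(\psi_1\to\cdots K(\psi_r\to\cdot)\cdots),\qquad r\ge0.$$
In the rules below, $x$ is not free in any $\psi_i$.

| name | accounts | axiom or rule |
|---|---|---|
| WE | all | from $C[\neg\alpha(\theta)]$ infer $C[\neg W^x\theta]$ |
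| WI | without FS | $\alpha(\theta)[y/x]\to W^x\theta$ |
| FS | with FS | $W^x\theta\to\delta(\theta)[y/x]$ |
| BW | with FS | $B\theta[y/x]\to BW^x\theta$ |
| FI | with FS | from $C[\delta(\theta)]$ infer $C[O\theta[y/x]\to W^x\theta]$ |

Here $O$ is $B$ for $\mathsf{tB}^{MS}_{FS}$ and $K$ for $\mathsf K^{MS}_{FS}$. Yang's calculus $\mathbf H$ for an account adds these to S4.2, with modus ponens and necessitation. Each $\mathbf H$ is sound and complete for its account [16, Theorem 4.1].

We count every substitution instance of a propositional S4.2 theorem as an axiom of $\mathbf H$. Our lower bounds therefore owe nothing to the cost of propositional modal reasoning. The versions *with identity* add
$$x\approx x,\qquad x\approx y\to(\theta[x/z]\to\theta[y/z]),\qquad x\not\approx y\to K(x\not\approx y).$$
Unless stated otherwise, we work without identity.

For comparison, let $\mathbf Q$ be the following calculus in the full first-order modal language. It has finitely many standard schemata for S4.2, modus ponens and necessitation. It also has the axiom $\forall x\chi\to\chi[y/x]$, the rule from $\psi\to\chi$ to $\psi\to\forall x\chi$ for $x\notin FV(\psi)$, and the Barcan schemata
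$$\forall xK\chi\to K\forall x\chi,\qquad \forall xB\chi\to B\forall x\chi .$$
It is sound for our models.

Finally, we define two extensions of $\mathbf H$ by new propositional constants $e$ and $c$. Read $e$ as "the agent is in error". Put $K_e\theta=K(e\to\theta)$ and $B_e=\neg K_e\neg K_e$. Call a formula *pure* if it contains neither constant.

**Definition 3.1.** $\mathbf H^1$ is $\mathbf H$ in the language with $e$, together with:

- **E1.** $B\neg e$.
- **DIS.** From $e\to\phi$ infer $\phi$, for pure $\phi$.

$\mathbf H^2$ is $\mathbf H^1$ in the language with $e$ and $c$, together with:

- **E2.** $e\wedge K_e\theta\to K\theta$, for pure $\theta$.
- **E3.** $e\to(B_e\theta\leftrightarrow K_e(c\to\theta))$, for all $\theta$.

Thus $\mathbf H^1$ lets us assume that the agent has one false belief, namely $\neg e$. The calculus $\mathbf H^2$ adds that the $e$-worlds already determine her knowledge of pure matters, and that $c$ marks their final cluster.

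**Proposition 3.2.** *For each account, $\mathbf H$, $\mathbf H^1$ and $\mathbf H^2$ have the same pure theorems.*

*Proof.* Let $M$ be a rooted model, and let $Y$ be its final cluster, the set of worlds accessible from every world. Form $M^+$ by putting a copy of $Y$ on top of $M$. Make $e$ true exactly on $M$ and $c$ true exactly on $Y$.

Folding the copy onto $Y$ is a bounded morphism that fixes the domain, so it preserves pure formulas. It follows that E2 holds in $M^+$ and that DIS preserves truth throughout $M^+$. E1 is immediate. At an $e$-world, both sides of E3 say that $\theta$ holds throughout $Y$. The rules of $\mathbf H$ also preserve truth at all worlds under all assignments.

So every pure theorem of $\mathbf H^2$ is true in $M$. By completeness it is a theorem of $\mathbf H$. ∎

The *length* of a proof is its number of lines. Its *depth* is the greatest height of the syntax tree of a line. Its *width* is the greatest number of free variables in a subformula of a line. Put
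$$2_0(m)=m,\qquad 2_{j+1}(m)=2^{2_j(m)},\qquad t_n=2_n(0).$$

## 4 The formulas

We describe Alice's street with four *arithmetical* predicates: $Z$ for zero, $S$ for successor, $E$ for the end, and $P(x,y,z)$ for $x+2^y=z$. Using new bound variables at each level, let
$$T_0(x)=Z(x),\qquad T_{i+1}(x)=\exists y\exists z\,(T_i(y)\wedge Z(z)\wedge P(z,y,x)).$$
Let $\Theta_n$ be the conjunction of the universal closures of

- (R1) $Z(y)\wedge P(x,y,z)\to S(x,z)$;
- (R2) $S(y,y')\wedge P(x,y',z)\to\exists v\,(P(x,y,v)\wedge P(v,y,z))$;
- (R3) $\exists x\,(T_n(x)\wedge E(x))$.

Read $L(x,y)$ as "$x$ is better than $y$", and $F(x,y)$ as "the search for a shop better than $x$ has succeeded by position $y$". Let $\beta(x,y,z)$ be the conjunction of
$$\neg L(x,x),\qquad L(x,y)\wedge L(y,z)\to L(x,z),\qquad Z(y)\to\neg F(x,y),$$
$$S(y,z)\wedge F(x,z)\to F(x,y)\vee L(z,x),\qquad E(y)\to F(x,y).$$

For a first-order formula $\theta$, obtain $\theta^\flat$ by prefixing $B$ to each arithmetical atom and replacing $\forall x$ by $\forall^\flat x:=\neg W^x\neg$. Define
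$$\Gamma=\forall^\flat x\,\forall^\flat y\,\forall^\flat z\,B\beta^\flat,\qquad \phi_n=\neg(\Theta_n^\flat\wedge\Gamma).$$
The sentence $\phi_n$ has $O(n)$ symbols and is the same for all four accounts. Throughout, $n\ge4$.

## 5 Comparisons

We state the results here and explain the ideas. Full proofs are in the appendix.

### 5.1 Commonalities

**Theorem 5.1.** *For each of the four accounts:*

1. *$\phi_n^\circ$ has a $\mathbf Q$-proof of length $O(n)$, depth $O(n)$ and bounded width, with $2^{O(n)}$ symbols. In particular, $\phi_n$ is a theorem of $\mathbf H$.*
2. *Every $\mathbf H$-proof of $\phi_n$, even with identity, has width at least $t_n$ and length $\Omega(t_n)$.*

For the lower bound, we replace possible worlds by partial descriptions of fewer than $t_n$ objects. A narrow proof cannot detect that these descriptions do not assemble into whole worlds.

The bounds survive the addition of the S5 axioms. They therefore also apply to Yang's calculus for the logic that the agent believes [16, Proposition 5.7], which is Wang's mention-some logic of S5-models. Adding finitely many valid axiom schemata lowers the width bound by at most a constant (Remark A.5).

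Conversely, the loss is never worse than a tower of linear height.

**Theorem 5.2.** *There is a constant $a$ such that the following holds for each account. If $\phi$ is a bundled sentence and $\phi^\circ$ has a $\mathbf Q$-proof with $m$ symbols and depth $d$, then $\phi$ has an $\mathbf H$-proof of length at most $2_{ad}(m)$.*

By Theorem 5.1, the height $ad$ cannot be replaced by $o(d)$.

### 5.2 Differences

If the agent falsely believes $\neg e$, she believes every formula $e\to\chi$, and that formula is true just when $\chi$ is. Applied to it, both the true-belief clause and the FS clause become ordinary quantifiers. This gives a general simulation.

**Theorem 5.3.** *Take any account other than $\mathsf K^{MS}$. If $\phi$ is a pure bundled formula and $\phi^\circ$ has a $\mathbf Q$-proof of length $\ell$, then $\phi$ has an $\mathbf H^2$-proof of length $O(\ell+|\phi|)$.*

To prove $\phi_n$ in $\mathbf H^1$, we must also say, in a pure formula, that Alice's beliefs in the instances of $\beta$ are all true. This is what FS provides.

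**Theorem 5.4.** *The least length of a proof of $\phi_n$ is as follows.*

| account | $\mathbf H$ | $\mathbf H^1$ | $\mathbf H^2$ |
|---|---|---|---|
| $\mathsf{tB}^{MS}_{FS}$, $\mathsf K^{MS}_{FS}$ | $\Omega(t_n)$ | $O(n)$ | $O(n)$ |
| $\mathsf{tB}^{MS}$ | $\Omega(t_n)$ | $\Omega(t_n)$ | $O(n)$ |
| $\mathsf K^{MS}$ | $\Omega(t_n)$ | $\Omega(t_n)$ | $\Omega(t_n)$ |

*The short proofs have bounded width and $2^{O(n)}$ symbols. In the other cases every proof has width at least $t_n$. The lower bounds also hold with identity.*

## 6 Conclusion

Yang's completeness theorem cannot be strengthened to an elementary simulation of first-order modal proofs, and a tower of exponentials is the true worst-case cost. Proof length also gives a new way to compare the accounts. FS destroys monotonicity [16, Proposition 5.3], but among the four accounts it is exactly what lets a single false belief shorten the proofs of $\phi_n$.

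We have not determined whether $\mathbf H^1$ already gives an elementary simulation of all of $\mathbf Q$ for the FS accounts. Nor do our results exclude efficient extensions of a different kind for $\mathsf K^{MS}$.

## A Appendix

### A.1 Short proofs in Q

**Lemma A.1.** *The sentence $\neg(\Theta_n\wedge\forall x\forall y\forall z\,\beta)$ has a proof in the modality-free part of $\mathbf Q$ of length $O(n)$, depth $O(n)$ and bounded width.*

*Proof.* Call $I(y)$ *inductive* if $\forall y(Z(y)\to I(y))$ and $\forall y\forall z(I(y)\wedge S(y,z)\to I(z))$. With new bound variables at each level, put
$$I_0(y)=\forall a\,\big(F(a,y)\to\exists b\,(L(b,a)\wedge\neg F(b,y))\big),$$
$$I_{j+1}(y)=\forall a\forall b\,\big(I_j(a)\wedge P(a,y,b)\to I_j(b)\big).$$
Assume $\Theta_n$ and the universal closure of $\beta$.

*Step 1: $I_0$ is inductive.* The zero case is vacuous. Assume $I_0(y)$, $S(y,z)$ and $F(a,z)$. Suppose for contradiction that $F(b,z)$ whenever $L(b,a)$.

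By $I_0(y)$, for each $d$ there is a $b$ with $\neg F(b,y)$ such that either $b$ is $d$ or $L(b,d)$. For $d=a$, this $b$ satisfies $F(b,z)$. Hence $L(z,b)$, and so $L(z,a)$. For $d=z$, the corresponding $b$ therefore satisfies $L(b,a)$. Hence $F(b,z)$, so $L(z,b)$, and so $L(z,z)$, a contradiction.

*Step 2: if $I_j$ is inductive, so is $I_{j+1}$.* The zero case follows from (R1). For the successor case, use (R2) and apply $I_{j+1}(y)$ twice.

*Step 3: $\forall x(T_i(x)\to I_{n-i}(x))$ for $i\le n$.* For $i=0$, use that $I_n$ is inductive. If $T_i(y)$, $Z(z)$ and $P(z,y,x)$, then $I_{n-i}(y)$ and $I_{n-i-1}(z)$. These give $I_{n-i-1}(x)$.

*Step 4.* By (R3), some $x$ satisfies $E(x)$ and $I_0(x)$. But $E(x)$ gives $\forall a\,F(a,x)$, which contradicts $I_0(x)$.

Each of these $O(n)$ steps is an instance of one of finitely many valid formulas, with $I_j$ and $T_i$ substituted for unary predicate letters. Substituting into fixed proofs of those formulas gives the bounds. ∎

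Call $\eta$ *settled* if $\eta\to K\eta$ and $\neg\eta\to K\neg\eta$ have been proved. S4.2 shows that formulas $B\chi$ are settled, and that Boolean combinations of settled formulas are settled. It also proves $\delta(\eta)$ and $\alpha(\eta)\leftrightarrow\eta$ for settled $\eta$.

*Proof of Theorem 5.1(1).* Let $\theta^B$ result from prefixing $B$ to the arithmetical atoms of $\theta$. In $\mathbf Q$, the Barcan schema shows that $\forall x\eta$ is settled if $\eta$ is. Thus $O(1)$ lines for each subformula $\theta$ of $\Theta_n$ show that $\theta^B$ is settled and equivalent to $(\theta^\flat)^\circ$. In the same way, $\Gamma^\circ\leftrightarrow\forall x\forall y\forall z\,B\beta^B$.

By the Barcan schema for $B$, the formula $\neg\phi_n^\circ$ now implies $B(\Theta_n^B\wedge\forall x\forall y\forall z\,\beta^B)$. Substituting into Lemma A.1 and applying necessitation refutes this. The bound on symbols follows from those on length and depth. ∎

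### A.2 The lower bounds

Put $N=t_n$ and $k=N-1$. Let $D=\{0,\dots,N\}\times\omega$, and let $\pi$ be the first projection.

A *$k$-family* is a nonempty set of relational structures on subsets of $D$ of size at most $k$ with two properties. It is closed under restriction. Every member with fewer than $k$ elements can be extended, within the family, by any given element of $D$.

A *quasi-model* has an upper layer $\mathcal C_1$ and possibly a lower layer $\mathcal C_0$, each a $k$-family. Its *points* are the pairs $(i,s)$ with $s\in\mathcal C_i$. A point *covers* a formula $\chi$ under an assignment $\sigma$ if $\sigma(FV(\chi))\subseteq\operatorname{dom}s$.

We define truth at covering points. Atoms are read from $s$, identity is equality, and $e,c$ are true exactly in the lower layer. Boolean connectives are as usual. Write $i\Vdash\chi[\sigma]$ if $\chi$ is true under $\sigma$ at all covering points $(j,t)$ with $j\ge i$. Then set
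$$(i,s)\models K\chi[\sigma]\iff i\Vdash\chi[\sigma],$$
$$(i,s)\models W^x\chi[\sigma]\iff i\Vdash\chi[\sigma[x\mapsto a]]\text{ for some }a\in D.$$
A formula *holds* if it is true at all covering points under all assignments. We use three facts.

- **(i)** Truth depends only on the layer, the values of the free variables, and the restriction of $s$ to those values.
- **(ii)** $\chi[y/x]$ under $\sigma$ has the same covering points and truth values as $\chi$ under $\sigma[x\mapsto\sigma(y)]$.
- **(iii)** For $|X|\le k$, the points with domain $X$, ordered by layer, form an S4.2-frame $M_X$ with one or two clusters. If $\sigma(FV(\chi))\subseteq X$, then $K\chi$ has its ordinary Kripke meaning in $M_X$.

Facts (i) and (ii) follow by induction on formulas. For (iii), restrict any covering point to $\sigma(FV(\chi))$, extend it to $X$, and apply (i).

**Lemma A.2.** *Among formulas of width at most $k$, the axioms of $\mathbf H$ with identity hold, and its rules preserve holding, in these cases:*

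1. *for $\mathsf K^{MS}$, in every quasi-model;*
2. *for $\mathsf{tB}^{MS}$, if the lower layer has only one structure on each domain;*
3. *for every account, if there is no lower layer.*

*Proof.* (1) The S4.2 axioms hold by (iii), and necessitation is immediate. WI and the identity axioms follow from (ii) and the truth definition.

For modus ponens from $\psi$ and $\psi\to\chi$, take a point covering $\chi$ under $\sigma$. Restrict it to $\sigma(FV(\chi))$ and extend it to $\sigma(FV(\psi\to\chi))$, which has at most $k$ elements. Both premises are true there, so (i) gives $\chi$ at the original point.

For WE, suppose that $C[\neg W^x\theta]$ fails under $\sigma$. Let $X$ be the set of values of its free variables. In $M_X$ there is an ascending chain of points satisfying $\psi_0,\dots,\psi_r$, whose last point satisfies $W^x\theta$, say with witness $a$. Put $\sigma'=\sigma[x\mapsto a]$.

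The set $X'$ of $\sigma'$-values of the free variables of $C[\neg K\theta]$ contains $X$ and has at most $k$ elements. Extend each point of the chain to $X'$. Under $\sigma'$, the $\psi_j$ remain true and the last point satisfies $K\theta$. So the premise fails.

(2) The lower cluster of each $M_X$ is a single point. Hence $B\theta\wedge\theta$ and $K\theta$ have the same truth values, and (1) applies.

(3) Each $M_X$ is one cluster. Hence $B\theta$, $B\theta\wedge\theta$ and $K\theta$ agree, and $\delta(\theta)$ is always true. So WE and WI follow from (1), and FS is trivial. BW and every conclusion of FI follow from the truth of WI. ∎

We now define a family $\mathcal C$. For $|X|\le k$, choose a strict linear order $\prec$ on $\{0,\dots,N\}$ and a function $f:\pi[X]\to\{1,\dots,N\}$ with $f(i)\prec i$ for all $i\in\pi[X]$. Give $Z,S,P$ their arithmetical meanings through $\pi$, and put
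$$E(a)\iff\pi a=N,\qquad L(a,b)\iff\pi a\prec\pi b,\qquad F(a,b)\iff f(\pi a)\le\pi b.$$
All other predicates are empty. Let $\mathcal C$ consist of all structures obtained in this way. It is invariant under permutations of $D$ that preserve $\pi$.

**Lemma A.3.** *$\mathcal C$ is a $k$-family, and $\phi_n$ fails in every quasi-model with upper layer $\mathcal C$.*

*Proof.* Closure under restriction is clear. Let $|X|<k$ and $a\in D$. If $\pi a\in\pi[X]$, keep $\prec$ and $f$. Otherwise choose $j\in\{1,\dots,N\}\setminus\pi[X\cup\{a\}]$, which is possible as $k<N$. Move $j$ to the bottom of $\prec$ and put $f(\pi a)=j$. This preserves the structure on $X$ and all conditions $f(i)\prec i$.

Every member of $\mathcal C$ satisfies $\beta$ at all triples. For the successor clause, $S(b,b')$, $F(a,b')$ and $\neg F(a,b)$ give $\pi b'=f(\pi a)\prec\pi a$. The other clauses are immediate. Hence $\Gamma$ is true in the upper layer.

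By induction, for each subformula $\theta$ of $\Theta_n$, the value of $\theta^\flat$ in the upper layer is the classical value of $\theta$ on $D$. There (R1) and (R2) are true, and $T_i(a)$ says that $\pi a=t_i$. So (R3) is true as well. ∎

*Proof of the width bounds in Theorems 5.1 and 5.4.* It suffices to give, in each case, a quasi-model with upper layer $\mathcal C$ that is sound for proofs of width at most $k$.

**$\mathbf H$, for all accounts.** Take no lower layer and apply Lemma A.2(3). The S5 axioms hold here too.

**$\mathbf H^2$, for $\mathsf K^{MS}$.** Take $\mathcal C_0=\mathcal C$. By induction, $(0,s)$ and $(1,s)$ agree on pure formulas. This gives E2 and DIS, and E1 is clear. In the lower cluster of $M_X$, both sides of E3 say that $\theta$ is true throughout that cluster. Apply Lemma A.2(1).

**$\mathbf H^1$, for $\mathsf{tB}^{MS}$.** We construct one structure $w$ on all of $D$. Call $X$ *good* if $w|X\in\mathcal C$. We require:

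> **(G)** Suppose that $X$ is good, $a\notin X$, and $t\in\mathcal C$ extends $w|X$ to $X\cup\{a\}$. Then for some $a'\notin X$ with $\pi a'=\pi a$, exchanging $a$ and $a'$ carries $t$ to $w|(X\cup\{a'\})$.

As in a Fraïssé construction, build $w$ as the union of a chain of finite structures, starting with the empty member of $\mathcal C$. To meet a requirement, take an unused $a'$ in the infinite fibre of $a$, copy $t$ onto $X\cup\{a'\}$, and fill in other new tuples arbitrarily. There are countably many requirements. Interleave them with steps that add each element of $D$.

Let $\mathcal C_0=\{w|X:|X|\le k\}$. Lemma A.2(2) applies and E1 holds, so only DIS remains.

*Claim.* If $\chi$ is pure of width at most $k$ and $X=\sigma(FV(\chi))$ is good, then $(0,w|X)$ and $(1,w|X)$ agree on $\chi$ under $\sigma$.

We use induction, noting that subsets of good sets are good. Atoms and Boolean connectives are clear. For $K\theta$, the condition $0\Vdash\theta[\sigma]$ adds to $1\Vdash\theta[\sigma]$ only the truth of $\theta$ at $(0,w|X)$. The induction hypothesis supplies this.

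For $W^x\theta$, a witness in the lower layer also serves in the upper layer. Conversely, suppose that $1\Vdash\theta[\sigma[x\mapsto a]]$. If $x\notin FV(\theta)$ or $a\in X$, argue as for $K$. Otherwise $|X|<k$, by the width bound. The extension property and (G) then give $a'\notin X$ in the fibre of $a$ such that $X\cup\{a'\}$ is good. By invariance, $1\Vdash\theta[\sigma[x\mapsto a']]$, and we again argue as for $K$. This proves the claim.

Now suppose that $e\to\chi$ holds, with $\chi$ pure. Then $\chi$ is true throughout the lower layer. Applying (G) one element at a time, any $s\in\mathcal C$ can be carried to a restriction of $w$ by a permutation preserving $\pi$. By invariance and the claim, $\chi$ is true throughout the upper layer too. ∎

The length bounds follow from the next lemma, since $\phi_n$ has $O(n)$ variables.

**Lemma A.4.** *In each of $\mathbf H,\mathbf H^1,\mathbf H^2$, with or without identity, a formula with $v$ variables and a proof of length $\ell$ has a proof using at most $3\ell+v+1$ variables.*

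*Proof.* Let $V$ contain the variables of the conclusion and all variables that play the role of $x$, $y$ or $z$ in an axiom or rule used in the proof. Then $|V|\le3\ell+v$. Throughout the proof, replace $W^z$ by $K$ for $z\notin V$, and replace all remaining variables outside $V$ by one new variable.

This operation commutes with the Boolean connectives and $K$, and with $[y/x]$ for $x,y\in V$. It preserves purity and the binding structure of the variables in $V$. So every axiom and inference remains correct, and the conclusion is unchanged. ∎

**Remark A.5.** Add to $\mathbf H$ all substitution instances of finitely many valid formulas. Let $r$ bound their predicate arities and the widths of fixed $\mathbf H$-proofs of them. An instance of width $m$ introduces at most $m$ parameters. Substituting into the fixed proof, with variables renamed apart, gives a proof of width at most $m+r$.

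The instance is recovered from that proof's conclusion by renaming bound variables and substituting for free variables. Both operations preserve holding. So all instances of width at most $k-r$ hold in the one-layer quasi-model, and proofs of $\phi_n$ still need width at least $t_n-r$.

### A.3 Short proofs from a false belief

Reserve a variable $u$ that is never bound and does not occur in the proofs to be translated. Define
$$\mathsf A^x\chi=\begin{cases}\neg W^x\neg(e\wedge\chi)&\text{for }\mathsf{tB}^{MS},\\ \chi[u/x]\wedge W^x(e\wedge\chi[u/x]\to\chi)&\text{for the FS accounts.}\end{cases}$$

**Lemma A.6.** *For these three accounts, $\mathbf H+\mathrm{E1}$ gives the following in $O(1)$ lines.*

- **(A1)** *$e\wedge\mathsf A^x\chi\to\chi[y/x]$.*
- **(A2)** *From $C[\chi]$ infer $C[\mathsf A^x\chi]$. Here $C[\cdot]$ is $e\wedge\psi\to\cdot$ or $e\wedge\psi\to K(e\wedge\psi'\to\cdot)$, and $x$ is not free in $\psi,\psi'$.*

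*Proof.* Let $\gamma$ be the formula following $W^x$ in the definition. It follows from $\neg e$, so E1 proves $B\gamma[y/x]$.

For $\mathsf{tB}^{MS}$, the formula $\neg\chi[y/x]$ therefore implies $\alpha(\gamma)[y/x]$, and WI gives (A1). Also, $C[\chi]$ gives $C[\neg\alpha(\gamma)]$, and WE gives (A2).

For the FS accounts, FS gives $W^x\gamma\to\gamma[y/x]$, and (A1) follows. For (A2), the premise gives $C[\delta(\gamma)]$. Since $\gamma[u/x]$ is a tautology, FI gives $C[W^x\gamma]$.

It remains to prove $C[\chi[u/x]]$. The formula $\eta=(e\to C[\chi])$ is a theorem, so FI proves $W^x\eta$. Then FS and E1 prove $\eta[u/x]$, which is equivalent to $C[\chi[u/x]]$. ∎

Replacing $\forall x$ by $\mathsf A^x$ commutes with admissible substitutions among variables other than $u$. It introduces no free variable except $u$. Hence (A1) and (A2) simulate the quantifier axiom and rule of $\mathbf Q$ under the hypothesis $e$.

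*Proof of Theorem 5.3.* Let $\chi^e$ result from replacing $K$ by $K_e$ and $\forall x$ by $\mathsf A^x$. For each line $\chi$ of the $\mathbf Q$-proof, we prove $e\to\chi^e$ in $O(1)$ further lines.

The quantifier steps have just been treated. The S4 axioms, modus ponens and necessitation are immediate. For the first Barcan schema, (A1) gives $e\wedge\mathsf A^xK_e\chi\to K_e\chi$, and we apply (A2). For the second, (A1) and E3 give
$$e\wedge\mathsf A^xB_e\chi\to K(e\wedge c\to\chi),$$
and we apply (A2) and then E3. Finally, E3 and S4 give $e\wedge B_e\chi\to K_eB_e\chi$. Since $B_e\chi\to\neg K_e\neg\chi$, this yields the translated axiom .2. We have now proved $e\to(\phi^\circ)^e$.

Next we prove $e\to(\theta\leftrightarrow(\theta^\circ)^e)$ for each subformula $\theta$ of $\phi$, again in $O(1)$ lines each. The Boolean cases are clear. The case of $K$ follows from necessitation and E2.

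Consider $W^x\theta$, and write $\alpha,\delta$ for $\alpha(\theta),\delta(\theta)$. By the previous cases, they are equivalent under $e$ to their translations $\alpha',\delta'$. We argue under $e$.

- By (A1), $\mathsf A^x\neg\alpha'$ implies $\neg\alpha$. By WE it implies $\neg W^x\theta$.
- Without FS, $\neg W^x\theta$ implies $\neg\alpha'$ by WI. By (A2) it implies $\mathsf A^x\neg\alpha'$.
- With FS, $W^x\theta$ implies $\mathsf A^x\delta'$ by FS and (A2). Moreover, (A1) and FI show that $\mathsf A^x\delta'$ implies $\alpha\to W^x\theta$. So by (A2), $\mathsf A^x\delta'\wedge\neg W^x\theta$ implies $\mathsf A^x\neg\alpha'$.

These implications give the required equivalence. We obtain $e\to\phi$ and finish with DIS. ∎

*Proof of the upper bounds in Theorem 5.4.* For $\mathbf H^2$, combine Theorems 5.1(1) and 5.3. It remains to treat $\mathbf H^1$ for an FS account.

Let $\eta$ be settled. FI proves $\eta\to W^x\eta$, and WE leads from $C[\neg\eta]$ to $C[\neg W^x\eta]$. Applying the latter to $\neg KW^x\eta\to\neg\eta$ and to $\neg W^x\eta\to K\neg\eta$ shows that $W^x\eta$ is settled.

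Thus, on settled formulas, $\forall^\flat x$ preserves settledness, satisfies $\forall^\flat x\,\eta\to\eta$, and obeys the generalization rule. Each of these takes $O(1)$ lines. In particular, $O(n)$ lines show that $\Theta_n^\flat$ and $\Gamma$ are settled.

For first-order $\theta$, let $\theta^*$ result from $\theta^B$ by replacing $\forall x$ by $\mathsf A^x$. The preceding facts and Lemma A.6 prove $e\to(\theta^\flat\leftrightarrow\theta^*)$ for each subformula $\theta$ of $\Theta_n$, in $O(1)$ lines each. Translating Lemma A.1 by $*$ therefore proves, in $O(n)$ lines,
$$e\to\neg(\Theta_n^\flat\wedge\mathsf A^x\mathsf A^y\mathsf A^z\beta^\flat).\tag{1}$$

Let $\Lambda=W^xW^yW^z\beta^\flat$, a pure sentence. We have $\Gamma\to B\beta^\flat$. By BW, $\Gamma$ also implies $BW^z\beta^\flat$, $BW^yW^z\beta^\flat$ and $B\Lambda$. Three uses of FS now give $\Gamma\wedge\Lambda\to\beta^\flat$. Three uses of (A2), together with (1), give
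$$e\to\neg(\Theta_n^\flat\wedge\Gamma\wedge\Lambda).$$
By DIS and necessitation, $K\neg(\Theta_n^\flat\wedge\Gamma\wedge\Lambda)$. But $\Theta_n^\flat\wedge\Gamma$ is settled and implies $B\Lambda$, so it implies $B(\Theta_n^\flat\wedge\Gamma\wedge\Lambda)$. This proves $\phi_n$.

In both constructions, the translations multiply depth by a constant and add only the free variable $u$. This gives the bounds on width and symbols. ∎

### A.4 The general upper bound

We use the following form of cut elimination [3, §2.4]. A tree-like LK-proof with $h$ logical inferences and cuts, whose cut formulas have depth at most $d$, can be made cut-free with at most $2_{2d+2}(h)$ logical inferences. The procedure applies unchanged to two sorts.

We also use the schemata
$$W^x\theta\leftrightarrow W^y\theta[y/x]\quad(y\text{ not in }\theta),\qquad \neg W^xB\theta\to B\neg W^x\theta.\tag{2}$$
When $\theta$ is a unary atom in $x$, they are valid and so have $\mathbf H$-proofs. Renaming the other variables of these proofs apart and substituting gives every instance in $O(1)$ lines.

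*Proof of Theorem 5.2.* The plan is to extract a finite contradictory set of instances, and then run a finite version of the network construction of [16] over it.

*Step 1: a universal theory.* Close $\{\phi\}$ under subformulas and under passing from $W^x\theta$ to $\alpha(\theta)$ and $\delta(\theta)$. This gives $O(m)$ formulas.

Use two sorts, worlds and objects, with a relation $R$ on worlds and world constants $o,\infty$. For each of our formulas $\theta(\bar x)$ beginning with $K$ or $W$, introduce a predicate $[\theta](w,\bar x)$. For an atom $P(\bar x)$ use $P(w,\bar x)$, and let $[\cdot]$ commute with Boolean connectives. Suppressing object arguments, let $U$ consist of the universal closures of the following.

- **U0.** $\neg[\phi](o)$, reflexivity and transitivity of $R$, and $R(w,\infty)$.
- **U1.** $[K\theta](w)\wedge R(w,w')\to[\theta](w')$.
- **U2.** Without FS, $[\alpha(\theta)\to W^x\theta](w)$. With FS, $[W^x\theta\to\delta(\theta)](w)$.
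- **U3.** $R(w,f)\wedge([\theta](f)\to[K\theta](w))$.
- **U4.** $[W^x\theta](w)\to[\alpha(\theta)](w)[g/x]$.
- **U5.** With FS only, $[\alpha(\theta)\wedge\neg W^x\theta](w)\to\neg[\delta(\theta)](w)[h/x]$.

In each axiom, $f$, $g$ or $h$ is a new function symbol applied to all variables of that axiom.

By induction, $U$ proves that $[\theta](w)$ is equivalent to the standard translation of $\theta^\circ$ at $w$. Using U0, it also proves the standard translation of each line of the given $\mathbf Q$-proof. For .2 and the second Barcan schema, note that $B\chi$ at $w$ is equivalent to $K\chi$ at $\infty$.

These arguments only cut on formulas of depth $O(d)$, with $U$ kept in the antecedent. They give a tree-like refutation of $U$ with $2^{m^{O(1)}}$ inferences. Cut elimination then yields a propositionally unsatisfiable set $\mathcal H$ of quantifier-free instances of $U$.

Let $\mathcal T$ contain $o$, the terms substituted in these instances, and the arguments of their atoms. The numbers of atoms and of terms in $\mathcal T$ are at most some $M=2_{O(d)}(m)$. Call a term *active* if it is the displayed $f$, $g$ or $h$ of an instance in $\mathcal H$. An active term determines that instance, and its arguments belong to $\mathcal T$.

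*Step 2: diagrams.* A *diagram* is a finite tree whose nodes carry finite sets of bundled formulas. Some leaves attached to the root are marked *final*, and the other nodes are *ordinary*. The formula of a node is the conjunction of its label with the formulas of its children, prefixed by $\hat K$ for ordinary children and by $\hat B$ for final ones. To *refute* a diagram is to prove the negation of its root formula.

For an ordinary node $t$, refuting the diagram with $\chi$ added at $t$ amounts in S4.2 to proving $C_t[\neg\chi]$, where $C_t$ is a context built from the diagram. For a final node, the same holds with $C_t[\cdot]=\psi_0\to B(\psi_1\to\cdot)$.

Start with the single node $o$, labelled $\neg\phi$. Process the other terms of $\mathcal T$ in order of size. Each object term $s$ receives a new variable $y_s$, and we use these variables for the arguments of formulas.

- For an active object term with world argument $t$, add at $t$ the corresponding implication $A\to A'$. This is $W^x\theta\to\alpha(\theta)[y_s/x]$ for U4, and $\alpha(\theta)[y/x]\wedge\neg W^x\theta\to\neg\delta(\theta)[y_s/x]$ for U5.
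- For an inactive world term, add a final node with empty label.
- For an active world term with world argument $t$, branch on $K\theta$ or $\neg K\theta$ at $t$. Add a node, with empty label in the first case and label $\neg\theta$ in the second. It is an ordinary child of $t$ if $t$ is ordinary, and final otherwise.

Lastly, for each atom of $\mathcal H$ other than an $R$-atom, branch on the corresponding formula at the corresponding node. The resulting search tree contains $2^{O(M)}$ diagrams.

*Step 3: each last diagram has a refutation of length $O(1)$.* The last choices assign truth values to the atoms other than $R$-atoms. Make $R(t,t')$ true iff $t'$ is final or lies in the subtree rooted at $t$. This satisfies the conditions on $R$ in U0 and U3. Some instance in $\mathcal H$ is nevertheless false.

If it comes from U0, U3, U4 or U5, some label is propositionally inconsistent. If it comes from U2, some label contradicts an instance of WI or FS, which we necessitate. If it comes from U1, we have $K\theta$ at $t$ and $\neg\theta$ at a node that is final or in the subtree of $t$. In each case, S4.2 completes the refutation.

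*Step 4: refutations pass backwards in $O(1)$ lines per step.* For branching and for adding nodes, this is S4.2 reasoning. A new node over a final node uses $\hat B\neg K\theta\to\hat B\neg\theta$.

Suppose that $A\to A'$ was added at $t$. The refutation gives $C_t[A]$ and $C_t[\neg A']$, where $y_s$ does not occur in $C_t$ or $A$. We need $C_t[\bot]$.

If $t$ is ordinary, apply WE or FI with the variable $y_s$ and rename by (2). This turns $C_t[\neg A']$ into $C_t[\neg A]$, as required.

If $t$ is final and the implication comes from U5, then BW and S4.2 prove $B\neg A$ outright.

If $t$ is final and the implication comes from U4, put $\theta'=\theta[y_s/x]$. S4.2 proves $\alpha(B\theta')\to B\alpha(\theta')$. Hence $C_t[\neg A']$ gives
$$\psi_0\wedge\hat B\psi_1\to\neg\alpha(B\theta').$$
By WE and (2), $\psi_0\wedge\hat B\psi_1\to B\neg A$. Together with $C_t[A]$, this gives $\psi_0\to B\neg\psi_1$, which is $C_t[\bot]$.

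The initial diagram is therefore refuted in $2^{O(M)}=2_{O(d)}(m)$ lines. This proves $\phi$. ∎
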